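\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{A Nonparametric Threshold for Distinguishing Serial Dependence from Multiple Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent observations whose distribution changes over time can look serially dependent, and a stationary series can appear to have change points. We determine how many change points it takes before no test can separate the two explanations. The changes may be of any kind, size and spacing, and no moments are assumed. The stationary series is multivariate and is driven by a latent Gaussian process whose autocorrelation is a mixture of geometric sequences. This covers autoregressive, long memory and stochastic volatility models. The critical number of change points is given, up to logarithmic factors, by an explicit formula in the autocorrelations. Below it, a single test based on Euclidean distances is consistent, and its level is guaranteed in finite samples. Above it, we construct a mixture of independent sequences that approaches the stationary series in total variation. For $T$ observations of a nearly integrated drift, with ratio $q$ of increment variance to noise variance, the critical number is $\min\{(qT^2)^{4/7},Tq^{2/5}\}$. The second branch becomes $T$ if only Gaussian changes in mean are allowed. Under long memory there is a transition at memory parameter $3/8$.
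\end{abstract}

\noindent{\bf KEY WORDS:} Energy distance; Long memory; Moment matching; Regime switching; $U$-statistics.

\medskip\noindent{\bf Short title: Serial Dependence or Change Points}

\section{Introduction}

Persistence in a time series can be explained by serial dependence or by changes in distribution. The choice is debated in finance, where volatility may have long memory or structural breaks \citep{MS}. It is also debated in hydrology \citep{Klemes} and in oceanography \citep{RD}. The two explanations lead to different forecasts and different standard errors.

\citet{MJ} detect arbitrary distributional changes in a multivariate sequence. Apart from a weak moment condition, their method assumes only independence. In their financial application they find slight autocorrelation and attribute it to the changes. Such an attribution can always be made if enough changes are allowed, since every joint law is a mixture of point masses. Whether it can be checked depends on the answer to the following question: how many change points does it take to imitate a given dependent series?

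We answer this question for the latent Gaussian models of Assumption \ref{asm}. Let $\gamma$ be the latent autocorrelation function and let $\rho(\ell)=\sum_{h=1}^\ell\{\gamma(h)-\gamma(\ell+1)\}$. The critical number for $T$ observations is
\begin{equation}\label{K}
K_T(u)=\max_{\ell\,:\ \rho(\ell)\sqrt{T/\ell}\ \ge\ u}\ \frac T\ell\,
\min\Big\{1,\ \rho(\ell)\sqrt\ell,\ \rho(\ell)^2\sqrt{T/\ell}\Big\},
\end{equation}
in which $\ell$ ranges over the powers of two up to $T$, an empty maximum is zero, and $u$ equals one up to logarithmic factors. If fewer than $K_T$ changes are allowed, by a power of $\log T$, then one fixed test rejects the change point model (Theorem \ref{power}). If more are allowed, by a power of $\log T$, then no test has asymptotic power above its level (Theorem \ref{imitate}). To our knowledge, no matching bounds of this kind were known, even for a drifting Gaussian mean.

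Earlier results on the confusion of the two models mostly concern particular statistics. \citet{DI}, \citet{GH} and \citet{MS} show that breaks reproduce the partial sum variances, autocorrelations or periodogram of a long memory series. Other statistics may still separate the models. \citet{EM} show that many breaking processes lead to equivalent optimal tests of stability, but they treat local alternatives, in which the entire drift is barely detectable. Our imitation holds in total variation, including when the dependence is easily detected.

Existing tests typically restrict the changes. \citet{BHKS} allow a bounded number of changes in mean. \citet{Liu} allow frequent changes in mean, with stationary additive noise and a minimum segment length. Lower confidence bounds for the number of change points are given by \citet{FMS} for exponential families and by \citet{HR} for exchangeable segments. These works do not determine how many change points can be excluded when the data are dependent.

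Several of our tools have precedents. The test rests on a Cauchy--Schwarz bound for a count, as in \citet{Chao}, and fourth powers are used to find jumps by \citet{AJ}. Lower bounds by moment matching go back to \citet{LNS}. The closest uses of such comparisons are by \citet{CV}, who test the sparsity of a Gaussian mean vector, and by \citet{CDM}, who approximate the small jumps of a L\'evy process. We represent the latent process by intervals, following \citet{Polya}; see also \citet{Parke}. Parts of it are replaced by step functions of the form studied by \citet{Kall}, in the spirit of cubature on Wiener space \citep{LV}.

Section \ref{method} defines the models and the test, whose level and power are established in Section \ref{consistency}. Section \ref{imitation} constructs the imitation. Section \ref{examples} evaluates the threshold in standard models, and Section \ref{conclusion} concludes.

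\section{Methodology}\label{method}

Let $Z_1,\dots,Z_T\in\mathbb R^d$. We call $t$ a change point if $Z_t$ and $Z_{t+1}$ have different distributions. Let $\I_k$ be the set of laws of independent sequences with at most $k$ change points. We test $\I_k$ against stationary alternatives. For a fixed alternative the situation is simple.

\begin{lem}
Let $(Z_t)$ be stationary and ergodic, but not iid. Then for some $c>0$ there are tests of $\I_{\lfloor cT\rfloor}$ against $(Z_t)$ whose error probabilities both tend to zero.
\end{lem}
\begin{proof}
By de Finetti's theorem the sequence is not exchangeable. Hence there is a function $f$ of $m$ consecutive observations, with $|f|\le1$ and $Ef=2c>0$, that changes sign when a certain adjacent pair is swapped. Under $\I_k$, the sum of $f$ over all positions has mean at most $k$ and variance at most $2mT$. Reject when it exceeds $3cT/2$, and apply the ergodic theorem.
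\end{proof}

The lemma says little when the dependence is weak, which is when the two explanations compete. We therefore let the autocorrelations vary with $T$.

\subsection{Measuring Serial Dependence}

\begin{asm}\label{asm}
Let $Z_t=\Phi(Y_t,U_t)$, in which the $U_t$ are iid uniform and independent of a stationary Gaussian sequence $Y$ with mean $0$ and variance $1$. Suppose that the autocorrelations of $Y$ satisfy
\[
\gamma(h)=\int_{[0,1)}\phi^{h-1}\,\nu(d\phi)\quad(h\ge1),\qquad
\sigma^2:=1-2\gamma(1)+\gamma(2)\ge\sigma_0^2>0,
\]
for a finite measure $\nu$. Further, suppose that $E(Y_t\mid Z_t)$ is not almost surely zero, and that $\Var(T^{-1}\sum_{t\le T}Y_t)\to0$. The measurable map $\Phi$ and the constant $\sigma_0$ are fixed, while $\nu$ may depend on $T$.
\end{asm}

For example, $Y$ may be an AR(1) process with positive coefficient, or fractionally integrated noise with positive memory, with or without added white noise. Choices of $\Phi$ give Gaussian copula series, stochastic volatility models and Poisson counts with log-Gaussian intensity.

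Throughout, $\Lambda=\log T$, a \emph{scale} is a power of two $\ell\le T$, and an \emph{interval} is a set $I=(a,b]\cap\mathbb Z$. The constants $c,C>0$ may change from line to line and never depend on $T$, $k$ or $\nu$. Define
\[
g(h)=\gamma(h)-\gamma(h+1)\quad(h\ge1),\qquad
w(h)=\int(1-\phi)^2\phi^{h-2}\,\nu(d\phi)\quad(h\ge2),
\]
so that $\sum_{h>\ell}w(h)=g(\ell)$.

\begin{lem}\label{rep}
Under Assumption \ref{asm} we may write
\[
Y=\sigma\varepsilon+\mu,\qquad \mu=\sum_{|I|\ge2}\xi_I\one_I,
\]
in which all of the variables $\varepsilon_t\sim N(0,1)$ and $\xi_I\sim N(0,w(|I|))$ are independent. Moreover,
\begin{equation}\label{rho}
\rho(2\ell)\le4\rho(\ell),\qquad \ell^2g(\ell)\le2\rho(\ell),\qquad
\sum_{h\ge2}w(h)(h\wedge\ell)^2\le4\rho(\ell).
\end{equation}
\end{lem}
\begin{proof}
The covariance of $\mu$ at lag $j$ is $\sum_{h\ge2}w(h)(h-j)_+$. This equals $\gamma(j)$ for $j\ge1$, and $\gamma(1)+g(1)=1-\sigma^2$ for $j=0$. The inequalities follow because $g$ is nonincreasing and
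\[
\rho(\ell)=\sum_{j\le\ell}jg(j)=\sum_{h\ge2}w(h)\binom{h\wedge(\ell+1)}2.\qedhere
\]
\end{proof}

\subsection{Measuring Local Differences in Distribution}

Fix $\alpha\in(0,2)$. Let $\omega\in\mathbb R^d$ have the stable law with characteristic function $e^{-|z|^\alpha}$, and let $\theta$ be independent and uniform on $[0,2\pi]$. Map each $z\in\mathbb R^d$ to
\[
\psi(z)=\sqrt2\cos(\omega^\top z+\theta),
\]
an element of the space $\mathcal H$ of square integrable functions of $(\omega,\theta)$. Then $\langle\psi(x),\psi(y)\rangle=e^{-|x-y|^\alpha}$. The squared distance between two means of $\psi$ is the characteristic function divergence in Equation (1) of \citet{MJ}, with the stable density as weight. This integrable weight removes the need for moments.

For a scale $\ell\le T/12$, take $n=\lfloor T/(12\ell)\rfloor$ consecutive windows of length $12\ell$. In each window, numbering the observations from one, form
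\[
D_s=\psi(Z_{s+8\ell})-\psi(Z_s),\qquad s=1,\dots,4\ell.
\]
Divide these indices into $\ell$ groups of four consecutive ones. Deal each group to four subsamples by an independent uniform permutation. Let $S_i$ be $\ell^{-1/2}$ times the sum of $D_s$ over subsample $i$, and put
\[
A=\langle S_1,S_2\rangle,\qquad B=\langle S_3,S_4\rangle.
\]
These are two estimates of the scaled divergence between the two ends of the window. Summing over the windows, define $M_1=\sum A$ and $M_2=\sum AB$. These statistics use the data only through Euclidean distances. Together, all scales require $\mathcal O(T^2)$ operations.

\subsection{Significance Testing}

Fix a level $p_0\in(0,1)$. Let $\tau=C_0(p_0^{-1}\log_2T)^2\sqrt n$, in which $C_0$ is the absolute constant of Theorem \ref{level}. We reject $\I_k$ if, at some scale,
\begin{equation}\label{test}
(M_1-\tau)_+^2>16k\,(M_2+\tau+C_0k/\ell).
\end{equation}
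The test does not use $\Phi$ or $\gamma$. The smallest $k$ that it does not reject is a lower confidence bound for the number of change points.

The idea is that $k$ change points confine all of the divergence to $k$ windows, so its sum of squares must be large relative to its sum. A latent Gaussian process spreads the divergence over all windows. The three terms on the right of Equation (\ref{test}) produce the three terms in the minimum in Equation (\ref{K}).

\section{Consistency}\label{consistency}

We use three standard facts; see \citet{BLM}. The first follows from Hoeffding's inequality at each $(\omega,\theta)$, together with Jensen's inequality. In the other two, $V$ is a Gaussian vector with covariance $\Sigma$.
\begin{enumerate}
\item[(F1)] A sum $S$ of $N$ independent centered elements of $\mathcal H$, each bounded pointwise by a constant, satisfies $E\|S\|^r\le CN^{r/2}$ for $0<r\le8$.
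\item[(F2)] If $f$ is $1$-Lipschitz, then $E|f(V)-Ef(V)|^8\le C\|\Sigma\|_{\rm op}^4$.
\item[(F3)] If $f$ is continuously differentiable, then $\Var f(V)\le E\{\nabla f(V)^\top\Sigma\nabla f(V)\}$.
\end{enumerate}

\subsection{Independent Sequences}

\begin{thm}\label{level}
There is an absolute constant $C_0$ such that, for all $T$, $d$ and $k$, the test in Equation (\ref{test}) rejects with probability at most $p_0$ under every law in $\I_k$.
\end{thm}
\begin{proof}
All constants in this proof are absolute. Fix a scale and a window. Let $J$ be the number of change points $t$ for which both $t$ and $t+1$ lie in the window. The $S_i$ have a common mean $m$. Put $x=\|m\|^2$, so that $x=0$ if $J=0$.

Given the deal, the $S_i$ are independent, with means $m+\delta_i$, say. Each $\sqrt\ell\,\delta_i$ is a sum of independent centered terms, one for each group. A term vanishes unless there is a change point inside its group or inside the translate of that group by $8\ell$. By (F1),
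\[
E\|\delta_i\|^4\le C(J\wedge\ell)^2/\ell^2\le CJ/\ell.
\]
The $\delta_i$ are exchangeable and sum to zero, so $E\langle\delta_1,\delta_2\rangle\le0$. Expanding the products and using Young's inequality, we obtain
\[
EA\le x,\qquad
E(AB)=E\{\langle m+\delta_1,m+\delta_2\rangle\langle m+\delta_3,m+\delta_4\rangle\}\ge \frac{x^2}2-\frac{CJ}\ell.
\]
Fact (F1) also gives $E\|S_i-m\|^8\le C$. Hence $\Var A\le C(1+x)$ and $\Var(AB)\le C(1+x^3)$.

Let $X_1=\sum x$ and $X_2=\sum x^2$, summed over the windows. The windows are independent, $\sum J\le k$, and $\sum x^3\le X_2^{3/2}$. Put $\lambda^2=p_0^{-1}\log_2T$. By the inequalities of Chebyshev and Young, with probability at least $1-\lambda^{-2}$,
\begin{align*}
M_1&\le X_1+C\lambda\sqrt{n+X_1}\le2X_1+\tau,\\
M_2&\ge X_2/2-Ck/\ell-C\lambda(\sqrt n+X_2^{3/4})\ge X_2/4-C_0k/\ell-\tau,
\end{align*}
provided that $C_0$ is large enough. At most $k$ windows have $x\ne0$, so $X_1^2\le kX_2$. On the event above, therefore,
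\[
(M_1-\tau)_+^2\le4kX_2\le16k(M_2+\tau+C_0k/\ell).
\]
A union bound over at most $\log_2T$ scales completes the proof.
\end{proof}

\subsection{Dependent Sequences}

\begin{lem}\label{alt}
Suppose that Assumption \ref{asm} holds. Let $\ell=\ell_T$ be scales with $\rho=\rho(\ell)\le4$ and $T/\ell\to\infty$. Then
\[
M_1\ge\{c-o_P(1)\}n\rho-O_P(\sqrt n),\qquad M_2=O_P(n\rho^2+\sqrt n).
\]
\end{lem}
\begin{proof}
\emph{Conditional means.} Let $G(x)=E\psi\{\Phi(x+\sigma\varepsilon_1,U_1)\}$. At each $(\omega,\theta)$ this is a bounded function convolved with a Gaussian density, so $|G'|,|G''|\le C$. Fix a window. Given $\mu$ and the deal, the $S_i$ are independent with means
\[
m_i=\ell^{-1/2}\sum_{s\text{ in subsample }i}\{G(\mu_{s+8\ell})-G(\mu_s)\}.
\]
Define $m_i'$ in the same way with $G'$ in place of $G$. We claim that for every deal
\begin{equation}\label{mi}
E\|m_i\|^8+E\|m_i'\|^8\le C\rho^4.
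\end{equation}

On the window write $\mu=\Theta+\tilde\mu$, in which the constant $\Theta$ comes from the intervals that contain the whole window. The Gaussian vector $\tilde\mu$ is independent of $\Theta$, and its coordinates have equal variances. Hence $m_i$ and $m_i'$ have mean zero given $\Theta$. At most $h\wedge24\ell$ intervals of length $h$ contain a given point of the window without containing the window. The covariance matrix of $\tilde\mu$ thus has nonnegative entries, and by Equation (\ref{rho}) its row sums are at most
\[
\sum_hw(h)(h\wedge24\ell)(h\wedge12\ell)\le C\rho.
\]
This bounds its operator norm. At each $(\omega,\theta)$, both $m_i$ and $m_i'$ are $C$-Lipschitz functions of $\tilde\mu$. Fact (F2) and Jensen's inequality prove Equation (\ref{mi}).

It follows that $E|E(AB\mid\mu)|\le C\rho^2$. Using (F1), it also follows that $EA^2+E(AB)^2\le C$. The windows are independent given $\mu$. This proves the claim for $M_2$, and shows that $M_1=f(\mu)+O_P(\sqrt n)$, in which $f(\mu)=E(M_1\mid\mu)$.

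\emph{The mean of $f$.} Let $H_r$ denote the Hermite polynomials, with $EH_r(Y_1)^2=r!$. For $j\ge1$, Mehler's formula gives
\[
\Gamma(j):=E\langle\psi(Z_t),\psi(Z_{t+j})\rangle=\sum_{r\ge0}b_r\gamma(j)^r,\qquad
b_r=\frac{\|E\{H_r(Y_1)\psi(Z_1)\}\|^2}{r!}.
\]
Here $b_1$ is the average over $\omega$ of $|E(Y_1e^{i\omega^\top Z_1})|^2$. It is positive by the uniqueness theorem for Fourier transforms, since $E(Y_1\mid Z_1)$ is not zero and $\omega$ has full support. For $j=|s-t|\in[1,4\ell)$,
\[
E\langle D_s,D_t\rangle=2\Gamma(j)-\Gamma(8\ell-j)-\Gamma(8\ell+j)\ge2b_1\{\gamma(j)-\gamma(4\ell)\}\ge0.
\]
Every ordered pair $s\ne t$ is dealt to subsamples $1$ and $2$ with probability at least $1/16$. There are at least $6\ell$ such pairs at each lag $j\le\ell$. Thus $EA\ge3b_1\rho/4$ and $Ef(\mu)\ge cn\rho$.

\emph{The variance of $f$.} Let $\partial_I$ denote the derivative in the direction $\one_I$. By (F3),
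\[
\Var f(\mu)\le\sum_Iw(|I|)\,E(\partial_If)^2.
\]
Each window contributes to $f$ the average of $\langle m_1,m_2\rangle$ over deals. If $I$ contains the window, then
\[
\partial_I\langle m_1,m_2\rangle=\langle m_1',m_2\rangle+\langle m_1,m_2'\rangle,
\]
which has $L^2$ norm at most $C\rho$ by Equation (\ref{mi}). If $I$ covers only part of the window, then $\|\partial_Im_i\|\le C(|I|\wedge\ell)/\sqrt\ell$, and the $L^2$ norm is at most $C(|I|\wedge\ell)\sqrt{\rho/\ell}$. The second case arises for at most $2T$ intervals of each length, and in at most two windows for each interval. Therefore
\begin{align*}
\Var f(\mu)&\le\frac{C\rho^2}{\ell^2}\sum_Iw(|I|)\,|I\cap[1,T]|^2+\frac{CT\rho}\ell\sum_hw(h)(h\wedge\ell)^2\\
&\le Cn^2\rho^2\Var\Big(T^{-1}\sum_{t\le T}Y_t\Big)+Cn\rho^2=o(n^2\rho^2).\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{power}
Suppose that Assumption \ref{asm} holds and that $k+1\le\Lambda^{-6}K_T(\Lambda^3)$. Then the test in Equation (\ref{test}) rejects $\I_k$ with probability tending to one.
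\end{thm}
\begin{proof}
Let $\ell$ attain the maximum that defines $K_T(\Lambda^3)$, and put $\rho=\rho(\ell)$. Then $T/\ell\ge\Lambda^6$.

We first show that $\rho\le4$. Otherwise $\ell\ge2$, because $\rho(1)\le1$, and $\rho(\ell/2)>1$ by Equation (\ref{rho}). The scale $\ell/2$ would then satisfy the constraint in Equation (\ref{K}) and give the larger value $2T/\ell$.

So Lemma \ref{alt} applies. Since $\rho\sqrt n\ge c\Lambda^3$, we have $\tau=o(n\rho)$. The left side of Equation (\ref{test}) is thus at least $cn^2\rho^2$ with probability tending to one. The right side is
\[
k\cdot O_P\big(n\rho^2+\Lambda^2\sqrt n+k/\ell\big).
\]
This is $o_P(n^2\rho^2)$, because $k\le C\Lambda^{-6}n\min\{1,\rho\sqrt\ell,\rho^2\sqrt n\}$.
\end{proof}

\section{Imitating Serial Dependence}\label{imitation}

We now show that no test does substantially better. We break $\mu$ into weak Gaussian blocks and replace each by a step function with the same first three moments. The remaining discrepancy is either too small to detect, or is removed at the price of a few more change points.

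\subsection{Single Block}

\begin{lem}\label{steps}
Let $\chi\in\{0,1\}^m$ be random, with independent copies $\chi_1,\chi_2,\dots$, and let $v>0$.
\begin{enumerate}
\item[(a)] For $0<\kappa\le1$, let $X=\pm\sqrt{v/\kappa}\,\chi$ with probability $\kappa/2$ for each sign, independently of $\chi$, and let $X=0$ otherwise. Then $X$ has the same first three moments as $N(0,vE\chi\chi^\top)$.
\item[(b)] If $\Xi^2\le4v\Lambda$, there are $N\le C\Lambda$ numbers $J_r$ such that $X=\sum_rJ_r\chi_r$ has the same first three moments as $N(\Xi\,E\chi,\,v\Cov\chi)$, and $|X-EX|^2\le Nvm$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate. Cumulants add over independent summands, so for (b) it suffices that
\[
\sum J_r=\Xi,\qquad\sum J_r^2=v,\qquad\sum J_r^3=0.
\]
Let $n_0=\lceil2\Lambda\rceil$. Take $8n_0$ copies of $\Xi/(6n_0)$ and $n_0$ copies of $-\Xi/(3n_0)$. These have sum $\Xi$, sum of cubes zero, and sum of squares $\Xi^2/(3n_0)\le v$. Add two opposite numbers to bring the sum of squares to $v$. Finally, $|X-EX|\le\sqrt m\sum|J_r|\le\sqrt{Nvm}$.
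\end{proof}

\begin{lem}\label{block}
Let $W\in\mathbb R^m$ be Gaussian. Let $X$ have the same first three moments, with $|X-EX|\le1/\Lambda$, and put $\delta=E|X-EX|^4$. Let $P$ and $Q$ be the laws of $W$ and $X$ after independent $N(0,I_m)$ noise is added. For $T$ larger than an absolute constant, the following hold.
\begin{enumerate}
\item[(a)] The Kullback--Leibler divergence satisfies ${\rm KL}(Q\,\|\,P)\le C\delta^2$.
\item[(b)] There are a law $R$ and a probability $\eta\le C\Lambda^2\delta$ such that $(1-\eta)Q+\eta R$ is within $T^{-2}$ of $P$ in total variation.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $EX=0$ and $\delta>0$. With respect to $N(0,I_m)$, the density of $Q$ is $f_Q(z)=E\exp(z^\top X-|X|^2/2)$, and $f_P$ is defined likewise. Both are at least $1/2$ by Jensen's inequality. In the expansion
\[
\exp(z^\top x-|x|^2/2)=\sum_{j\ge0}|x|^jH_j(z^\top x/|x|)/j!,
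\]
the $j$th term is a polynomial of degree $j$ in $x$. The terms with $j\le3$ therefore cancel in $f_P-f_Q$.

Gaussian hypercontractivity states that $\|H_j\|_r\le(r-1)^{j/2}\sqrt{j!}$ for $r\ge2$ \citep{Janson}. For $j\ge4$ we have
\[
E|X|^j\le\delta\Lambda^{4-j},\qquad E|W|^j\le(jE|W|^2)^{j/2}\le j^{j/2}E|X|^j.
\]
Since $j^j\le e^jj!$, for $2\le r\le2\Lambda$ we obtain
\[
\|f_P-f_Q\|_r\le2\delta\sum_{j\ge4}(er)^{j/2}\Lambda^{4-j}\le4e^2r^2\delta.
\]
Part (a) follows from ${\rm KL}(Q\,\|\,P)\le\int(f_P-f_Q)^2/f_P\le2\|f_P-f_Q\|_2^2$.

For (b), take $r=2\Lambda$ and $\eta=8e^3r^2\delta$. Then $\eta<1$, since $\delta\le\Lambda^{-4}$. With integrals taken against $N(0,I_m)$,
\[
\zeta:=\int\{(1-\eta)f_Q-f_P\}_+\le\int\big(|f_P-f_Q|-\eta/2\big)_+
\le\frac\eta2\Big(\frac{2\|f_P-f_Q\|_r}\eta\Big)^r\le T^{-2}.
\]
The function $\{f_P-(1-\eta)f_Q\}_+$ has integral $\eta+\zeta$. Normalize it to obtain $R$. The total variation distance in (b) is then exactly $\zeta$.
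\end{proof}

We call the use of part (b) a \emph{repair}. With probability $\eta$ the block is drawn from $R$, and its coordinates are regarded as point masses. They form an independent sequence and add at most $m+1$ change points. This step requires that changes of any kind be allowed.

\subsection{Multiple Scales}

\begin{thm}\label{imitate}
Suppose that Assumption \ref{asm} holds and that $k\ge\Lambda^{12}\{1+K_T(\Lambda^{-5})\}$. Then some mixture of laws in $\I_k$ is within $C/\Lambda$ of the law of $(Z_1,\dots,Z_T)$ in total variation. In particular, every test of $\I_k$ with level $p_0$ has power at most $p_0+C/\Lambda$.
\end{thm}
\begin{proof}
Take $T$ large and write $K=K_T(\Lambda^{-5})$. An \emph{imitation} of a random vector is a mixture of independent sequences. Its \emph{error} is its total variation distance from that vector, and its \emph{cost} is its expected number of change points. Error and cost are subadditive over independent summands, and neither increases when $\Phi(\cdot,U_t)$ is applied to each coordinate.

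It suffices to imitate $Y$ with error $C/\Lambda$ and cost $C\Lambda^{11}(1+K)$. By Markov's inequality, conditioning the mixture on having at most $k$ change points then adds an error of at most $C/\Lambda$.

\emph{Step 1: the critical scale.} Put
\[
\bar\rho_\ell=\Lambda^5\rho(\ell),\qquad
\kappa_\ell=\min\big\{\bar\rho_\ell\sqrt\ell,\ \bar\rho_\ell^{\,2}\sqrt{T/\ell}\big\}.
\]
Call $\ell$ \emph{active} if $\bar\rho_\ell\sqrt{T/\ell}\ge1$. Every scale with $\kappa_\ell>1$ is active, and every active scale satisfies
\begin{equation}\label{active}
(T/\ell)(1\wedge\kappa_\ell)\le\Lambda^{10}K,\qquad\kappa_\ell\ge\bar\rho_\ell.
\end{equation}
If $\kappa_1>1$, then $T\le\Lambda^{10}K$ and we simply condition on $\mu$. Otherwise, let $L$ be the largest scale such that $\kappa_\ell\le1$ for all scales $\ell\le L$. Either $2L>T$ or $\kappa_{2L}>1$, so $T/L\le2+2\Lambda^{10}K$. Since $\kappa_L\le1$, we have $\bar\rho_L\le1$ and
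\begin{equation}\label{either}
\bar\rho_L^{\,2}\sqrt{T/L}\le1\qquad\text{or}\qquad T\bar\rho_L^{\,2}\le T/L.
\end{equation}

\emph{Step 2: splitting the variances.} Divide $\mathbb Z$ into cells $[iL,(i+1)L)$. Let $I=(a,b]$ have $a$ in cell $i$ and $b$ in cell $j$. If $j\le i+1$, put $\hat w_I=0$. Otherwise let
\[
x=a-iL,\qquad y=(j+1)L-1-b,\qquad h=(j-i+1)L-1,
\]
so that $|I|=h-x-y>L$, and put
\begin{equation}\label{what}
\hat w_I=w(h)+x\{w(h)-w(h+1)\}+y\{w(h)-w(h+1)\}.
\end{equation}
Let $w'_I=w(|I|)-\hat w_I$. The second differences of $w$ are nonnegative and nonincreasing, and $x+y\le2L-2$. Hence $0\le w'_I\le w(|I|)$ for every $I$, and
\[
w'_I\le2L^2\int(1-\phi)^4\phi^{|I|-2}\,\nu(d\phi)\qquad\text{if }|I|\ge2L.
\]
Now $\ell^2(1-\phi)^2\phi^{\ell/2}\le3$. So for every power of two $\ell\ge2L$, the sum of $w'_I$ over the intervals with $|I|>\ell$ and a given left endpoint, or a given right endpoint, is at most
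\begin{equation}\label{tail}
2L^2\int(1-\phi)^3\phi^{\ell-1}\,\nu(d\phi)\le\frac{6L^2g(L)}{\ell^2}\le\frac{12\rho(L)}{\ell^2}.
\end{equation}
Split each $\xi_I$ into four independent centered Gaussian variables, whose variances are $w'_I$ and the three terms of Equation (\ref{what}). This splits $\mu$ into a \emph{remainder} and three \emph{main parts}.

\emph{Step 3: layers.} A \emph{layer} is a sum of independent Gaussian vectors supported on disjoint blocks. In Steps 4 and 5 we form $O(\Lambda)$ layers, some of them after conditioning. Divide $\sigma\varepsilon$ into independent white noises of equal variance, at least $c/\Lambda$, and add one to each layer. We apply Lemma \ref{block} in units of this noise.

Suppose that at most $CT/\ell$ blocks of a layer meet $[1,T]$, each of length at most $3\ell$. Suppose also that each has a substitute $X$ as in Lemma \ref{block}, with $\delta\le C\Lambda^{-6}\bar\delta$. That lemma and Pinsker's inequality give two options:
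\begin{enumerate}
\item[(S)] substitute, with error at most $C\Lambda^{-6}\bar\delta\sqrt{T/\ell}$;
\item[(R)] substitute and repair, with error at most $C/T$ and extra cost at most $CT\bar\delta$.
\end{enumerate}
If $\ell\ge L$ and $\bar\delta=\bar\rho_L^{\,2}$, then by Equation (\ref{either}) one of the options has error at most $C\Lambda^{-6}$ and extra cost at most $CT/L$.

\emph{Step 4: the remainder.} For each scale $\ell$, group the intervals with $\ell<|I|\le2\ell$ according to the set $[i\ell,(i+1)\ell)$ that contains their left endpoint. Each group is supported on a block of length $3\ell$, and the residues of $i$ modulo $3$ give three layers.

Let $v$ be the total of the $w'_I$ in a group, ignoring groups with $v=0$. Let $\chi$ equal $\one_I$ with probability $w'_I/v$. The group contributes a $N(0,vE\chi\chi^\top)$ vector, for which Lemma \ref{steps}(a) provides a substitute with at most $2\kappa$ expected change points. If $\ell\le L$, then $\ell v\le\ell^2g(\ell)\le2\rho(\ell)$. If $\ell\ge2L$, then $\ell v\le12\rho(L)$ by Equation (\ref{tail}). There are three cases.

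First, let $\ell\le L$ be inactive. We replace the layer by zero. In noise units, the covariance $\Sigma$ of a block has trace at most $C\Lambda^{-4}\bar\rho_\ell$, and
\[
{\rm KL}\{N(0,I+\Sigma)\,\|\,N(0,I)\}\le({\rm tr}\,\Sigma)^2/4.
\]
Since $\bar\rho_\ell^{\,2}T/\ell<1$, the error is at most $C\Lambda^{-4}$.

Second, let $\ell\le L$ be active. We take $\kappa=\kappa_\ell$. In noise units, Equation (\ref{active}) gives
\[
|X|^2\le C\Lambda^{-4}\bar\rho_\ell/\kappa_\ell\le\Lambda^{-2},
\]
and we may take $\bar\delta=\bar\rho_\ell^{\,2}/\kappa_\ell$. This equals either $\sqrt{\ell/T}$ or $\kappa_\ell/\ell$. Use (S) in the former case and (R) in the latter. The error is at most $C\Lambda^{-6}$, and the cost is at most $CT\kappa_\ell/\ell\le C\Lambda^{10}K$.

Third, let $\ell\ge2L$. We take $\kappa=1$, so that $|X|^2\le C\Lambda^{-4}\bar\rho_L$ in noise units. Step 3 applies with $\bar\delta=\bar\rho_L^{\,2}$, and the cost is at most $CT/L$.

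The intervals not yet treated are longer than twice the largest scale. Those that contain $[1,T]$ add a random constant, which has no cost. The others that meet $[1,T]$ have total variance $v\le24\rho(L)/T$, by Equation (\ref{tail}). Restricted to $[1,T]$ they form a layer with one block, which we treat as in the third case.

\emph{Step 5: the main parts.} Ignore any main part that is identically zero. In each of the others, the variance of the coefficient of $I$ has the product form $c_{j-i}\pi(x)\pi'(y)$, with probability vectors $\pi$ and $\pi'$. Put $v=\sum_{r\ge2}c_r$. Then $vL\le L^2g(L)\le2\rho(L)$. Write
\[
\one_{(a,b]}=\one_{(a,(i+1)L]}+\one_{((i+1)L,(j+1)L]}-\one_{(b,(j+1)L]}.
\]
Let $\Xi_{ij}$ be the sum of the coefficients of the intervals from cell $i$ to cell $j$, and condition on all of the $\Xi_{ij}$. The middle terms then add up to a known step function with at most $CT/L$ change points, which we keep.

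For a fixed pair of cells, arrange the coefficients in a matrix indexed by $(x,y)$. Given $\Xi_{ij}$, its row sums have mean $\Xi_{ij}\pi$ and covariance $c_{j-i}\{{\rm diag}(\pi)-\pi\pi^\top\}$. The column sums satisfy the same formulas with $\pi'$. The conditional covariance between row sum $x$ and column sum $y$ is
\[
c_{j-i}\pi(x)\pi'(y)-\{c_{j-i}\pi(x)\}\{c_{j-i}\pi'(y)\}/c_{j-i}=0.
\]
The first and third terms therefore form two conditionally independent layers, with blocks $(iL,(i+1)L]$.

Block $i$ of the first layer has conditional law $N(\Xi_iE\chi,\,v\Cov\chi)$. Here $\chi=\one_{(iL+x,(i+1)L]}$ with $x\sim\pi$, and $\Xi_i=\sum_j\Xi_{ij}\sim N(0,v)$. The other layer is analogous. Except with probability $C/T$, we have $\Xi_i^2\le4v\Lambda$ for all blocks of both layers that meet $[1,T]$. On the exceptional event we replace both layers by zero, which adds $C/T$ to the error.

Otherwise, Lemma \ref{steps}(b) gives substitutes with at most $C\Lambda$ change points per block. In noise units,
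\[
|X-EX|^2\le C\Lambda^2\rho(L)=C\Lambda^{-3}\bar\rho_L\le\Lambda^{-2}.
\]
So Step 3 applies with $\ell=L$ and $\bar\delta=\bar\rho_L^{\,2}$. Averaging over the $\Xi_{ij}$, each main part is imitated with error at most $C\Lambda^{-6}$ and cost at most $C\Lambda T/L$.

Summing over all layers, the error is at most $C\Lambda^{-3}$ and the cost is at most
\[
C\Lambda(T/L+\Lambda^{10}K)\le C\Lambda^{11}(1+K).\qedhere
\]
\end{proof}

\subsection{Changes in Mean}

The middle term of the minimum in Equation (\ref{K}) measures the price of allowing arbitrary changes. Let $\mathcal G_k\subset\I_k$ consist of the laws of $f_t+\sigma\varepsilon_t$, in which $f$ is a deterministic step function with at most $k$ jumps. Define $K^{\mathcal G}_T$ by deleting the term $\rho(\ell)\sqrt\ell$ from Equation (\ref{K}).

\begin{thm}\label{mean}
Suppose that $\Phi(y,u)=y$ and that $\sigma$ is known. Then Theorems \ref{level}, \ref{power} and \ref{imitate} hold with $\mathcal G_k$ and $K^{\mathcal G}_T$ in place of $\I_k$ and $K_T$, for a modified test.
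\end{thm}
\begin{proof}
In each window draw independent $N(0,32\sigma^2)$ variables $e_1,\dots,e_4$, with average $\bar e$, and redefine
\[
S_i=\ell^{-1/2}\sum_{s\le4\ell}(Z_{s+8\ell}-Z_s)+e_i-\bar e.
\]
Under $\mathcal G_k$ these are independent Gaussian variables with a common mean and variance $32\sigma^2\le32$. The proof of Theorem \ref{level} applies with $\delta_i=0$, so the term $C_0k/\ell$ may be deleted from Equation (\ref{test}).

The proof of Lemma \ref{alt} applies with $G(x)=x$ and $\Gamma=\gamma$, each $m_i$ now being a sum over all $s$. The additional terms with $s=t$ in $EA$ are nonnegative. In the proof of Theorem \ref{power}, the term $\rho\sqrt\ell$ was needed only to control $k^2/\ell$.

In the proof of Theorem \ref{imitate}, take $\kappa_\ell=\bar\rho_\ell^{\,2}\sqrt{T/\ell}$. Option (S) then always suffices, and the imitation is a random step function plus $\sigma\varepsilon$.
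\end{proof}

\section{Examples}\label{examples}

Table \ref{tab} gives the critical number of change points in three models. In each, replacing $u=1$ by a power of $\Lambda$ alters $K_T(u)$ by at most a power of $\Lambda$. The upper and lower bounds therefore have the same exponent.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Model & Arbitrary changes & Gaussian changes in mean\\
\hline\hline
Short memory & $1-\beta$ & $\min\{1,\ 3/2-2\beta\}$\\
\hline
Nearly integrated drift & $\min\{1-2\beta/5,\ 4(2-\beta)/7\}$ & $\min\{1,\ 4(2-\beta)/7\}$\\
\hline
Long memory, $\vartheta\le3/8$ & \multicolumn{2}{c|}{$(2\vartheta-\beta)/(4\vartheta-1)$}\\
\hline
Long memory, $\vartheta\ge3/8$ & \multicolumn{2}{c|}{$4(2\vartheta-\beta)/(8\vartheta-1)$}\\
\hline
\end{tabular}
\caption{\label{tab}The exponent of $T$ in the critical number of change points. The models and parameter ranges are given in the text.}
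\end{table}

\subsection{Short Memory}

Let $\gamma(h)=T^{-\beta h}$ with $0<\beta<1/2$. Then $\rho(\ell)\asymp T^{-\beta}$ at every scale, and the order of $K_T$ is attained at $\ell=1$. The proportion of change points needed is of the order of the autocorrelation itself.

\subsection{Nearly Integrated Drift}

Let $\gamma(h)=v\phi^{h-1}$, with $1/T\ll1-\phi\le v\le1/2$. Put $q=v(1-\phi)$, and suppose that $q=T^{-\beta}$ with $0<\beta<2$. Locally, $Y$ behaves like noise plus a random walk whose increments have variance of order $q$.

For $\ell\le q^{-1/2}$ we have $\rho(\ell)\asymp q\ell^2$. The quantity maximized in Equation (\ref{K}) is then of order
\[
\min\{T/\ell,\ Tq\ell^{3/2},\ T^{3/2}q^2\ell^{5/2}\}.
\]
It is largest at $\ell\asymp\max\{q^{-2/5},(Tq^4)^{-1/7}\}$, which lies in this range. Larger scales give at most $T/\ell$, so
\[
K_T(1)\asymp\min\big\{Tq^{2/5},\ (qT^2)^{4/7}\big\}.
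\]
The drift is visible in a single window only when $\rho(\ell)$ is at least of order one. This might suggest that $(qT^2)^{1/2}$ change points are enough to imitate it. The true number is larger by a power of $T$. For $q=1/T$ it is $T^{4/7}$ rather than $T^{1/2}$. For $q=T^{-1/2}$ it takes $T^{4/5}$ arbitrary changes, or $T^{6/7}$ changes in mean.

\subsection{Long Memory}

Let $\gamma(h)=T^{-\beta}h^{2\vartheta-1}$, with memory parameter $\vartheta$ and $1/2<\beta<2\vartheta<1$. Then $\rho(\ell)\asymp T^{-\beta}\ell^{2\vartheta}$, and the quantity maximized in Equation (\ref{K}) is of order
\[
\min\{T/\ell,\ T^{3/2-2\beta}\ell^{4\vartheta-3/2}\}.
\]
For $\vartheta>3/8$ the second term increases with $\ell$, and the maximum occurs where the two terms cross. For $\vartheta<3/8$ it decreases, and the maximum occurs at the smallest scale that satisfies the constraint. Thus the most informative scale jumps at $\vartheta=3/8$.

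\section{Conclusion}\label{conclusion}

We have determined how many distributional changes are needed to imitate the dependence in a broad class of multivariate series. Below the threshold, the hypothesis of independence with that many changes can be refuted without estimating any change point. Above it, the dependent series is statistically indistinguishable from an independent sequence with changes.

The results have limits. The two bounds differ by powers of $\log T$, which we have not optimized. The constant $C_0$ comes from moment inequalities and has not been calibrated for practical use. Oscillating autocorrelations and differentiable drifts lie outside Assumption \ref{asm} and may have other thresholds. Finally, our imitations use some very short clusters, so imposing a minimum cluster size leads to a different problem.

\end{document}
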